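\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\Core}{\mathcal C}
\newcommand{\Gs}{\mathcal N}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title[Archimedes Meets Complexity]{Archimedes Meets Complexity:\\ How Close Can an Efficient Algorithm Get\\ to the Floating Body?}
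\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ben-Eliezer, Mikulincer and Zadik showed that polynomially many samples from an ``admissible'' distribution on $\RR^d$ suffice to privately output a point arbitrarily close to its $q$-floating body. They asked whether their estimators can run in polynomial time. We show that their Steiner point and projection estimators cannot, unless $\mathrm{NP}=\mathrm{RP}$, and we locate the accuracy at which the interior point problem becomes tractable.

Let $\tau=1-q<1/2$. Suppose that all directional $q$-quantiles lie in $[-1,1]$ and that the body contains a ball of radius $1/\kappa$. We give a polynomial-time, pure differentially private algorithm whose output is within
\[
O\Big(\min\Big\{1,\ \tau\kappa+\sqrt{\tau/\log(1/\tau)}\Big\}\Big)
\]
of the body. For $\kappa$ above an absolute constant we prove matching lower bounds for all polynomial-time algorithms, private or not. The term $\tau\kappa$ is necessary unless $\mathrm{NP}=\mathrm{RP}$. The square-root term is necessary if non-Gaussian component analysis is hard with linearly many samples.
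\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Reporting a typical point of a sensitive dataset is easy in one dimension, where any point of an interquantile range will do. In $\RR^d$ the role of this range is played by the floating body. For a random vector $X\sim\D$ and $q\in(1/2,1)$, let $Q(\theta)$ be the $q$-quantile of $\ip X\theta$. The $q$-floating body is
\[
F=F_q(\D)=\{x\in\RR^d:\ \ip x\theta\le Q(\theta)\text{ for all }\theta\in\Sph\}.
\]
Throughout we write $\tau=1-q$, so that $F$ is the region of Tukey depth at least $\tau$. An algorithm is $\eps$-differentially private ($\eps$-DP) if replacing one sample multiplies the probability of any output event by at most $e^\eps$ \cite{DMNS06}.

Ben-Eliezer, Mikulincer and Zadik \cite{BMZ22} gave $\eps$-DP estimators for the Steiner point of $F$ and for the projection onto $F$, and combined them into a sampler. For any fixed accuracy and fixed admissibility parameters, $\tilde O(d^{2.5}/\eps)$ samples yield a point that close to $F$. These estimators rest on a generic extension lemma and have no bound on their running time. In one dimension the extension can be computed efficiently, and \cite[Section 1.4]{BMZ22} poses the high-dimensional case as an open problem. The purpose of this work is to find out how much of their guarantee survives in polynomial time.

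\subsection{Our Contributions}\label{sec:contrib}

\para{The assumptions.} We work in the class introduced in \cite{BMZ22}.

\begin{definition}\label{def:adm}
A distribution is \emph{admissible} with parameters $R_{\max},R_{\min},r,L$ if:
\begin{enumerate}
\item $|Q(\theta)|\le R_{\max}$ for all $\theta\in\Sph$;
\item $F$ contains a ball of radius $R_{\min}$;
\item each marginal $\ip X\theta$ has a density, which is at least $L$ on $[Q(\theta)-r,Q(\theta)+r]$;
\item $n$ samples have norm $\mathrm{poly}(n,d)$ with high probability.
\end{enumerate}
We write $A_q(\kappa)$ for the class, over all dimensions, with
\[
R_{\max}=1,\qquad R_{\min}=1/\kappa,\qquad r=1,\qquad L=\tau(1-2\tau)/500 .
\]
\end{definition}

Every admissible distribution has $Lr\le\tau$. So for $q\ge3/4$ the density assumption in $A_q(\kappa)$ is as strong as it can be, up to a constant. An algorithm has \emph{interior error} $\alpha$ on a class if, given samples from any member, it outputs $\hat x$ with $\dist(\hat x,F)\le\alpha$ with probability at least $0.9$. As $F$ lies in the unit ball, ignoring the data and returning the origin has interior error $1$. For $\kappa\le2$ the origin is even in $F$, so any hardness result needs $\kappa$ to exceed a constant. The letters $c,C$ denote positive absolute constants.

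\para{Hardness of the floating body.} Our first result applies at every quantile level and allows any polynomial number of samples.

\begin{theorem}\label{thm:np}
Fix $q\in(1/2,1)$ and $\kappa\ge C$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm, private or not, achieves any of the following on $A_q(\kappa)$:
\begin{enumerate}
\item[(a)] interior error $c\min\{1,\tau\kappa\}$;
\item[(b)] interior error $1-\gamma$, for a fixed $\gamma\in(0,1)$ with $\kappa\ge C/(\gamma^2\tau)$;
\item[(c)] error $c$, with probability $0.9$, in estimating the Steiner point of $F$, or the projection onto $F$ of a given point of the unit ball;
\item[(d)] an output whose law is within $W_2$ distance $c$ of the uniform measure on $F$.
\end{enumerate}
Under the randomized Exponential Time Hypothesis (ETH), time $2^{d^{1-\eta}}$ does not suffice either, for any fixed $\eta>0$.
\end{theorem}

Part (c) answers the question of \cite{BMZ22} negatively for the Steiner point and projection estimators. Part (b) is sharp: for large constant $\kappa$, efficient algorithms cannot improve on ignoring the data. We say nothing about the many-quantiles estimator of \cite{BMZ22}. Their sampling theorem assumes in addition that the inner ball is centered at the Steiner point, which (d) does not impose. In their normalization $\frac1dW_2^2$, part (d) concerns accuracy $c^2/d$.

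\para{An efficient private interior point.} The bound in (a) vanishes as $q\to1$, while those in (c) and (d) do not. This reflects a real difference between the problems.

\begin{theorem}\label{thm:alg}
Let $q\in(1/2,1)$, $\kappa\ge1$, $\eps\in(0,1]$, and put
\[
\alpha^*(\tau,\kappa)=\min\Big\{1,\ \tau\kappa+\sqrt{\tau/\log(1/\tau)}\Big\}.
\]
There is an $\eps$-DP algorithm with interior error $C\alpha^*(\tau,\kappa)$ on $A_q(\kappa)$. It uses $O\big(d^2\log(1/\tau)/(\eps\tau^3)\big)$ samples and runs in time $\mathrm{poly}(d,1/\tau,1/\eps)$.
\end{theorem}

The algorithm does not need to know $\kappa$ and does not use the density assumption. For bounded $\kappa$ and $q$ close to $1$, one can thus get close to $F$ efficiently and privately, although its Steiner point stays out of reach. The Steiner point is the optimal choice for Lipschitz selection, but it is a poor one computationally.

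\para{The square-root term.} The second term of $\alpha^*$, logarithm included, is also necessary under an average-case assumption. For a real random variable $\xi$ and $u\in\Sph$, let $P^\xi_u$ be the law of $\xi u+G^\perp$, where $G^\perp$ is an independent standard Gaussian in $u^\perp$. Detecting $u$ is the problem of non-Gaussian component analysis (NGCA).

\begin{hypothesis}\label{hyp:ngca}
Fix $\xi$ with mean $0$ and variance $1$ whose law is a finite mixture of non-degenerate Gaussians. No polynomial-time test using $O(d)$ samples distinguishes $\Gs(0,I_d)$ from $P_u^\xi$, for unknown $u$, with both error probabilities at most $1/3$.
\end{hypothesis}

Statistical query, low-degree and sum-of-squares lower bounds for NGCA support this hypothesis \cite{DKS17,MW21,DH24,DKPP24}. They suggest that about $d^{3/2}$ samples are needed.

\begin{theorem}\label{thm:ngca}
Assume Hypothesis \ref{hyp:ngca}, and fix $\tau\le c$. No polynomial-time algorithm, using any polynomial number of samples, has interior error $c\sqrt{\tau/\log(1/\tau)}$ on $A_q(9)$.
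\end{theorem}

Since $A_q(\kappa)$ grows with $\kappa$, and Theorem \ref{thm:np}(a) gives a constant when $\tau>c$, the three theorems combine as follows.

\begin{corollary}
Assume $\mathrm{NP}\ne\mathrm{RP}$ and Hypothesis \ref{hyp:ngca}. For all $q\in(1/2,1)$ and $\kappa\ge C$, the best interior error achievable on $A_q(\kappa)$ in polynomial time is $\Theta(\alpha^*(\tau,\kappa))$, with or without privacy. Hypothesis \ref{hyp:ngca} is not needed when $\kappa^2\ge 1/(\tau\log(1/\tau))$.
\end{corollary}

\subsection{Further Comparison with Earlier Work}

Computing the depth of a given point in a finite set is NP-hard \cite{JP78}, also approximately \cite{AK95,BEL03}, and so is computing a Tukey median \cite{Ber06}. These results do not decide our problem. Here the algorithm chooses the point, may miss the body by a constant distance, and is promised a round body and a density bound. Theorem \ref{thm:alg} shows that these relaxations can indeed make the problem easy. On the algorithmic side, Anderson and Rademacher \cite{AR20} handle floating bodies of special families, such as symmetric log-concave laws. Approximate centerpoints can be computed in polynomial time \cite{Che24,DP26}, but their guaranteed depth decays with $d$. We know of no earlier bound in terms of $\tau$ and $\kappa$ on the error of efficient algorithms, in either direction.

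The square-root term is a relative of the barrier in robust mean estimation that Hopkins and Li \cite{HL19} derive from variants of the small-set expansion hypothesis. Our algorithm borrows two ideas from that area: the minimax construction of a core with bounded covariance \cite{SCV18}, and Gaussian rounding from quantile bounds to spectral bounds \cite{DL22,HLZ20}. We apply them to a sum of top eigenvalues, which gains the logarithm. Lemma \ref{lem:nik} is a quantitative form of Nikishin's theorem \cite{Nik70} and follows its classical proof. Privacy is obtained by subsample-and-aggregate \cite{NRS07}. The step from choosing between two formulas to solving SAT is due to Selman \cite{Sel79}.

\subsection{General Approach}

The NP-hard instances are built in two steps.
\begin{itemize}
\item[1.] We encode a formula as a cluster of mass $O(\tau)$. If the formula is unsatisfiable, the center of the cluster is deep, and the cluster alone puts a ball into $F$. If it is satisfiable, there are halfspaces, with normals summing to zero, that each cut off most of the cluster.
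\item[2.] We place two such clusters at $\pm e_1$. Most of the remaining mass sits on the vertices of a simplex, each too light to hold a piece of $F$. If exactly one formula is satisfiable, then $F$ is round and lies on the side of the other one. The simplex lets us keep $F$ at distance $a$ from the hyperplane $\{x_1=0\}$ with inradius of order $\tau/a$. This is the source of the term $\tau\kappa$.
\end{itemize}
The algorithm returns a weighted mean of the sample. We show that deleting an unknown $O(\tau)$ fraction of the points would make this mean satisfy every constraint of $F$ up to $O(\tau)$, which puts it within $O(\tau\kappa)$ of $F$. The weights are chosen so that no such deletion moves the mean by more than $O(\sqrt{\tau/\log(1/\tau)})$.

\subsection{Future Directions}

We do not know whether Theorem \ref{thm:ngca} follows from a worst-case assumption. We have also not optimized the sample size in Theorem \ref{thm:alg}. The methods of \cite{HKM22} may bring it close to linear in $d$.

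\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $B(x,\rho)$ for a closed ball. The symbols $G$ and $g$ denote a standard Gaussian vector and scalar, independent of everything else. Note that $Q(\theta)\le t$ if and only if $\PP(\ip X\theta>t)\le\tau$. Also $B(x_0,\rho)\subset F$ if and only if $Q(\theta)\ge\ip{x_0}\theta+\rho$ for all $\theta\in\Sph$.

In the lower bounds all parameters are fixed rationals, and algorithms read their samples bit by bit. The hard distributions are explicit Gaussian mixtures with polynomially many components, so their samples can be simulated with negligible statistical error.

\subsection{Two Known Results}

\begin{proposition}[\cite{Has01,MR10}]\label{prop:pcp}
A 3CNF formula of size $n$ can be mapped in polynomial time to a list of $n^{1+o(1)}$ equations $x_ix_jx_l=\pm1$, each in three distinct $\pm1$-valued variables, with the following property. If the formula is satisfiable, some assignment satisfies at least a $0.99$ fraction of the equations. Otherwise no assignment satisfies more than a $0.51$ fraction.
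\end{proposition}

\begin{proposition}[VC inequality, see \cite{Ver18}]\label{prop:vc}
Draw $m\ge C(d+\log(1/\beta))/\eta^2$ independent samples from any distribution on $\RR^d$. With probability at least $1-\beta$, the empirical and true probabilities of every halfspace differ by at most $\eta$.
\end{proposition}

\subsection{Adding a Wide Gaussian}

Both of our reductions use the next lemma. It supplies the density bound, and it lets us treat all $q>1/2$ at once. From now on $\delta=\tau/5$, so $\delta<1/10$.

\begin{lemma}\label{lem:wide}
Let $\Core$ be a distribution on $\RR^d$ with a density, and let $Y\sim\Core$. Put
\[
\D=b\,\Gs(0,T^2I)+(1-b)\,\Core,\qquad b=\frac{\tau-\delta}{1/2-\delta},\qquad T=\frac{250}{1-2\tau}.
\]
For $\theta\in\Sph$ and $|t|\le2$, the quantiles of $\D$ satisfy
\[
\PP(\ip Y\theta>t)\le0.95\,\delta\ \Rightarrow\ Q(\theta)\le t,
\qquad
\PP(\ip Y\theta>t)\ge1.05\,\delta\ \Rightarrow\ Q(\theta)\ge t .
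\]
Every marginal of $\D$ has density at least $\tau(1-2\tau)/500$ on $[-4,4]$.
\end{lemma}

\begin{proof}
We have $b/2+(1-b)\delta=\tau$ and $1.6\tau\le b\le2\tau$. For $|t|\le2$ we have $|\PP(Tg>t)-1/2|\le1/T$, and $b/T<(1-b)\delta/20$. Hence $\PP(\ip X\theta>t)$ is below $\tau$ in the first case and above $\tau$ in the second. On $[-4,4]$ the Gaussian part alone has density at least $0.39\,b/T$, which gives the last claim.
\end{proof}

\section{A Meta Construction of Hard Floating Bodies}

All parts of Theorem \ref{thm:np} come from one family of distributions.

\begin{theorem}\label{thm:meta}
Fix $q\in(1/2,1)$, $\gamma\in(0,1/2]$ and $a\in(0,1-\gamma]$, and put
\[
k=\Big\lceil\frac{100}\tau\Big\rceil,\qquad V=710\Big(\frac1\gamma+\frac a\tau\Big),\qquad \rho=\frac{\gamma}{400V}.
\]
Given 3CNF formulas $\phi_+,\phi_-$ of size at most $n$, one can construct in polynomial time a Gaussian mixture $\D$ on $\RR^d=\RR\times\RR^{2N}\times\RR^k$, where $n\le N\le n^{1+o(1)}$, with the following properties. Write points as $(t,y,z)$. If $s\in\{+,-\}$ is such that $\phi_s$ is unsatisfiable and $\phi_{-s}$ is satisfiable, then
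\begin{equation}\label{eq:sandwich}
B(se_1,\rho)\ \subset\ F\ \subset\ B(0,1+\gamma)\cap\{(t,y,z):\ st\ge a+|y|\},
\end{equation}
and the law of $X/(1+\gamma)$ belongs to $A_q(\kappa)$ for every $\kappa\ge(1+\gamma)/\rho$.
\end{theorem}

The proof is in Section \ref{sec:proof}. We first derive the consequences.

\section{Applications: Proof of Theorem \ref{thm:np}}

\para{Finding the sign is enough.} Suppose that an algorithm finds $s$ with probability $0.9$ whenever exactly one of the two formulas is satisfiable. Stop it at its time bound on other inputs, and amplify it by majority vote. Given a formula $\phi$, let $\phi_\pm$ be its two restrictions on the first variable. Keep the one declared satisfiable, and repeat with the next variable. If both restrictions are satisfiable, either answer is harmless. So a satisfiable $\phi$ yields a satisfying assignment with high probability, and we can verify it.

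A polynomial-time algorithm thus gives $\mathrm{NP}=\mathrm{RP}$. As $d=n^{1+o(1)}$, an algorithm running in time $2^{d^{1-\eta}}$ solves formulas of size $n$ in time $2^{o(n)}$. By the sparsification lemma \cite{IPZ01}, this contradicts randomized ETH.

It remains to recover $s$ in each case. We argue in the coordinates of Theorem \ref{thm:meta}, where errors are larger by the factor $1+\gamma\le3/2$. For $\gamma=1/2$ the condition on $\kappa$ reads $\kappa\ge C_1(2+a/\tau)$, with $C_1$ absolute. We assume $\kappa\ge4C_1$.

\para{Interior points.} By \eqref{eq:sandwich}, the first coordinate of any point at distance less than $a$ from $F$ has sign $s$. For (a), take $\gamma=1/2$ and $a=\min\{1/2,\tau\kappa/(2C_1)\}$. For (b), apply Theorem \ref{thm:meta} with $\gamma/2$ in place of $\gamma$ and with $a=1-\gamma/2$. The condition on $\kappa$ follows from $\kappa\ge C/(\gamma^2\tau)$, and $(1-\gamma)(1+\gamma/2)<a$.

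\para{The Steiner point and projections.} For (c) and (d), take $\gamma=1/2$ and $a=\tau$. Now $\rho$ is an absolute constant. The projection of $e_1$ onto $F$ equals $e_1$ if $s=+$, and has negative first coordinate if $s=-$. So an estimate with error below $1/2$ reveals $s$.

The Steiner point is $S(F)=\EE\,x(G)$, where $x(G)=(t(G),y(G),z(G))$ is the almost surely unique maximizer of $\ip\cdot G$ over $F$. Let $G_y$ be the $y$-part of $G$, and let $G'$ consist of the other $k+1$ coordinates. By \eqref{eq:sandwich},
\[
\rho|G_y|-|G'|\ \le\ \ip{x(G)}G\ \le\ |y(G)|\,|G_y|+\tfrac32|G'| .
\]
Therefore $s\,t(G)\ge|y(G)|\ge\rho-\frac52|G'|/|G_y|$. Since $\EE\,|G'|^2/|G_y|^2=(k+1)/(2N-2)\to0$, we get $s\ip{S(F)}{e_1}\ge\rho/2$ for large $n$. An estimate with error below $\rho/2$ reveals $s$.

\para{Sampling.} The body $F$ contains a product of balls of radius $3\rho/4$ in $y$ and $\rho/2$ in $(t,z)$. The set $F\cap\{|y|\le\rho/2\}$ lies in a product of balls of radii $\rho/2$ and $3/2$. Its share of the volume of $F$ is thus at most $(2/3)^{2N}(3/\rho)^{k+1}=o(1)$. By \eqref{eq:sandwich}, a uniform point of $F$ has $st>\rho/2$ with probability $1-o(1)$. By Markov's inequality, an output whose law is within $W_2$ distance $\rho/10$ of uniform has $st>0$ with probability at least $1-1/25-o(1)$. This proves (d). \qed

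\section{Proof of the Meta Construction: Theorem \ref{thm:meta}}\label{sec:proof}

\subsection{Encoding a Formula as a Cluster}

A standard reduction would make the depth of one point hard to approximate. We need two more features. The depth must survive Gaussian noise, so that we get a ball. And the witnesses must sum to zero, so that they exclude the whole cluster and not only its center.

\begin{lemma}\label{lem:gadget}
From a 3CNF formula $\phi$ of size at most $n$ one can construct in polynomial time a finitely supported random vector $W\in\RR^N$, where $n\le N\le n^{1+o(1)}$ depends only on $n$. It satisfies $|W|^2\le N$ and $\EE WW^\top\preceq I/200$, and:
\begin{enumerate}
\item If $\phi$ is unsatisfiable, then $\PP(\ip WU+\sigma g>0)\ge0.37$ for all $U\in\RR^N$ and $\sigma>0$.
\item If $\phi$ is satisfiable, there are $U_1,\dots,U_{200}$ with $\sum_jU_j=0$ and $|U_j|\le350$, such that $\PP(\ip W{U_j}>-1)\le0.27$ for each $j$.
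\end{enumerate}
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:pcp}. Choose a uniform equation $x_ix_jx_l=\omega$ and uniform signs $s_i,s_j,s_l$ with product $\omega$. Set $\zeta=s_ie_i+s_je_j+s_le_l$. Let $p_i$ be the fraction of equations containing $x_i$. We may assume $p_i>0$, and we have $\sum_ip_i=3$. Put $Z_i=\zeta_i/\sqrt{p_i}$. The three signs are pairwise independent, so $\EE ZZ^\top=I$. Let $W$ consist of $200$ blocks, with $Z$ in a uniformly random block and zeros in the others. Then $\EE WW^\top=I/200$, and $|W|^2$ is at most three times the number of equations. Appending zero coordinates gives the required $N$.

(1) Let $u$ be a real vector with nonzero coordinates, and let $x=\operatorname{sign}(u)$. Condition on the equation. If $x$ satisfies it, the signs agree with $x$ with probability $1/4$, and then $\ip\zeta u>0$. If $x$ violates it, three of the four sign patterns disagree with $x$ in exactly one place. In two of these the disagreement avoids a fixed largest one of $|u_i|,|u_j|,|u_l|$, and then $\ip\zeta u>0$. Hence
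\[
\PP(\ip\zeta u>0)\ge\tfrac12-\tfrac14\cdot0.51\ge0.37 .
\]
Given the block, $\ip WU=\ip\zeta{\tilde u}$ for a fixed $\tilde u$. Since $|\zeta|=\sqrt3$ always, $\ip\zeta{\tilde u}+\sigma g$ has the law of $\ip\zeta{\tilde u+\sigma G/\sqrt3}$. Apply the last display conditionally on $G$.

(2) Let $x$ satisfy a $0.99$ fraction of the equations, and put $u_i=x_i\sqrt{p_i}$. Then $|u|^2=3$ and $\ip Zu=\ip\zeta x$. On a satisfied equation this equals $-1$ with probability $3/4$. Let $U_j$ equal $-199u$ in block $j$ and $u$ in every other block. These vectors sum to zero, $|U_j|^2=3\cdot199\cdot200\le350^2$, and
\[
\PP(\ip W{U_j}>-1)\le\tfrac1{200}+0.01+\tfrac14\le0.27. \qedhere
\]
\end{proof}

\subsection{The Distribution}

Let $W_\pm$ be the vectors that Lemma \ref{lem:gadget} gives for $\phi_\pm$. Write $y=(y_+,y_-)$, and let $J$ be uniform on $\{1,\dots,k\}$. Set
\[
\sigma=\frac\gamma{20V},\qquad \sigma'=\frac{a\sqrt\delta}{10V}.
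\]
In the coordinates $(t,y_+,y_-,z)$, let $\Core$ be the law of
\[
Y=\begin{cases}
(+1,\ \gamma W_+,\ 0,\ 0)+\sigma G&\text{with probability }3\delta\quad\text{(the plus cluster)},\\
(-1,\ 0,\ \gamma W_-,\ 0)+\sigma G&\text{with probability }3\delta\quad\text{(the minus cluster)},\\
(0,\ 0,\ 0,\ e_J)+\sigma'G&\text{with probability }1-6\delta\quad\text{(the simplex)}.
\end{cases}
\]
Let $\D$ be obtained from $\Core$ by Lemma \ref{lem:wide}. By symmetry we may assume $s=+$, so that $\phi_+$ is unsatisfiable and $\phi_-$ is satisfiable.

We use the following consequences of Chebyshev's inequality. For $|\theta'|\le1$ and $|v|\le V$,
\begin{equation}\label{eq:cheb}
\PP\big(\gamma\ip{W_\pm}{\theta'}+\sigma\ip Gv>\gamma\big)\le\tfrac1{200}+\tfrac1{400}\le0.01,
\qquad
\PP\big(\sigma'\ip Gv>a\big)\le0.01\,\delta .
\end{equation}

\subsection{The Outer and Inner Balls}

Let $\theta\in\Sph$. By \eqref{eq:cheb}, in each cluster $\ip Y\theta>1+\gamma$ has probability at most $0.01$. On the simplex it has probability at most $(\sigma'/\gamma)^2\le0.01\delta$, because $V\ge1/\gamma$. The total is at most $0.07\delta$, so Lemma \ref{lem:wide} gives $Q(\theta)\le1+\gamma$.

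In the plus cluster, $\ip{Y-e_1}\theta$ has the law of $\gamma\ip{W_+}{\theta_+}+\sigma g$, where $\theta_+$ is the $y_+$-part of $\theta$. By Lemma \ref{lem:gadget}(1) this is positive with probability at least $0.37$. Its density is at most $0.4/\sigma$, so it exceeds $\rho=\sigma/20$ with probability at least $0.35$. As $3\delta\cdot0.35=1.05\delta$, Lemma \ref{lem:wide} gives $Q(\theta)\ge\ip{e_1}\theta+\rho$. Hence $B(e_1,\rho)\subset F\subset B(0,1+\gamma)$, and $|Q(\theta)|\le1+\gamma$.

\subsection{Cutting Away the Other Side}

Let $U_j$ be the vectors that Lemma \ref{lem:gadget}(2) gives for $W_-$. Let $f_i=e_i-\frac1k(1,\dots,1)\in\RR^k$. Then $\sum_if_i=0$, $|f_i|\le1$, and $\ip{e_J}{f_i}=-1/k$ unless $J=i$. For a unit vector $(\theta_+,\theta_-)\in\RR^{2N}$ and any $i,j$, consider
\[
v=\big(-1,\ \ \theta_+,\ \ \theta_-+2\gamma^{-1}U_j,\ \ 2ak\,f_i\big).
\]
We have $1\le|v|\le\sqrt2+700/\gamma+2ak\le V$. We bound the probability of $\ip Yv>-a$ in each component, using \eqref{eq:cheb} and $-1+\gamma\le-a$.
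\begin{itemize}
\item In the plus cluster, $\ip Yv=-1+\gamma\ip{W_+}{\theta_+}+\sigma\ip Gv$. The probability is at most $0.01$.
\item In the minus cluster, $\ip Yv=1+2\ip{W_-}{U_j}+\gamma\ip{W_-}{\theta_-}+\sigma\ip Gv$. The probability is at most $0.27+0.01$.
\item On the simplex, $\ip Yv=-2a+\sigma'\ip Gv$ unless $J=i$. The probability is at most $1/k+0.01\delta\le0.06\delta$.
\end{itemize}
The total is at most $3\delta\cdot0.29+0.06\delta=0.93\delta$. By Lemma \ref{lem:wide}, applied to $v/|v|$, every $(t,y,z)\in F$ satisfies
\[
-t+\ip{y}{(\theta_+,\theta_-)}+2\gamma^{-1}\ip{y_-}{U_j}+2ak\ip z{f_i}\le-a .
\]
Averaging over $i$ and $j$ removes the last two terms on the left. Maximizing over $(\theta_+,\theta_-)$ then gives $t\ge a+|y|$.

\subsection{Putting It Together}

We have proved \eqref{eq:sandwich}. After division by $1+\gamma$, conditions (1) and (2) of Definition \ref{def:adm} hold with $R_{\max}=1$ and $R_{\min}=\rho/(1+\gamma)$. By Lemma \ref{lem:wide}, the rescaled marginals have density at least $\tau(1-2\tau)/500$ on $[-2,2]$, which gives (3). All Gaussian components have means of norm $O(\sqrt d)$ and covariance at most $T^2I$, which gives (4). \qed

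\section{An Efficient Private Interior Point: Proof of Theorem \ref{thm:alg}}

If $\tau>10^{-3}$, returning the origin is enough, so assume $\tau\le10^{-3}$. Let $\mu$ be the empirical measure of $m=C(d+\log(1/\tau))/\tau^2$ samples, where repeated points count as distinct. By Proposition \ref{prop:vc}, with probability at least $1-\tau$ we have
\begin{equation}\label{eq:typ}
\mu\big(\ip x\theta>Q(\theta)\big)\le2\tau\quad\text{for all }\theta\in\Sph .
\end{equation}
We call such a sample \emph{typical}. Since $Q\le1$, a typical sample satisfies
\begin{equation}\label{eq:typ2}
\mu\big(|\ip xv|>|v|\big)\le4\tau\quad\text{for all }v\in\RR^d .
\end{equation}

\subsection{Two Properties of Typical Samples}

The set in the first lemma is used only in the analysis.

\begin{lemma}\label{lem:nik}
A typical sample has a subset $H$ with $\mu(H^c)\le16\tau$ such that, for all $\theta\in\Sph$,
\[
\int_H\big(\ip x\theta-Q(\theta)\big)_+\,d\mu\le85\tau .
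\]
\end{lemma}

\begin{proof}
Call a nonempty set $E$ of sample points \emph{bad} if $\mu(E)\le4\tau$ and some $\theta\in\Sph$ has $|\ip x\theta|>9\sqrt{\tau/\mu(E)}$ for all $x\in E$. Remove disjoint bad sets one at a time until none is left, and let $H$ be what remains.

Suppose that the removed mass exceeds $16\tau$. Then there are disjoint bad sets $E_i$, with directions $\theta_i$, whose total mass lies in $(16\tau,20\tau]$. Let $v=\sum_i\pm\sqrt{\mu(E_i)}\,\theta_i$, with independent uniform signs. Since $\EE|v|^2\le20\tau$, we have $\PP(|v|>9\sqrt\tau)\le1/4$. For $x\in E_i$ and any values of the other signs, at least one value of the $i$th sign gives $|\ip xv|>9\sqrt\tau$. So $|\ip xv|>|v|$ with probability at least $1/4$. The expectation of the left side of \eqref{eq:typ2} then exceeds $4\tau$, a contradiction.

For $t\ge1$, the set $H\cap\{|\ip x\theta|>t\}$ has mass at most $4\tau$ and is not bad. Its mass is therefore at most $81\tau/t^2$. Integrating over $t$ gives $\int_H(\ip x\theta-1)_+\,d\mu\le81\tau$. Since $|Q(\theta)|\le1$,
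\[
\big(\ip x\theta-Q(\theta)\big)_+\le\big(\ip x\theta-1\big)_++2\cdot\mathbf 1\{\ip x\theta>Q(\theta)\},
\]
and \eqref{eq:typ} finishes the proof.
\end{proof}

Let $\ell=\lfloor\frac12\log\frac1{16\tau}\rfloor$, so that $\ell\ge1$ and $\ell=\Theta(\log(1/\tau))$. Let $\mathcal W$ be the set of weights $w\in[0,1]^m$ with $\int w\,d\mu\ge1/2$, and put $\Sigma_w=\int w\,xx^\top d\mu$. The sum of the $\ell$ largest eigenvalues of $\Sigma_w$ is
\[
\|\Sigma_w\|_{(\ell)}=\max\{\operatorname{tr}(\Gamma\Sigma_w):\ 0\preceq\Gamma\preceq I,\ \operatorname{tr}\Gamma\le\ell\}.
\]

\begin{lemma}\label{lem:weights}
For a typical sample, some $w\in\mathcal W$ has $\|\Sigma_w\|_{(\ell)}\le9$.
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to find for each $\Gamma$ as above some $w\in\mathcal W$ with $\operatorname{tr}(\Gamma\Sigma_w)\le9$. The indicator of $\{x^\top\Gamma x\le9\}$ works, provided this set has mass at least $1/2$.

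Let $v=\Gamma^{1/2}G$, and fix $x$ with $x^\top\Gamma x>9$. Write $G=ge+G'$, where $e$ is the unit vector along $\Gamma^{1/2}x$ and $G'\perp e$. Almost surely,
\[
|\ip xv|>3|g|\qquad\text{and}\qquad|v|\le|g|+|\Gamma^{1/2}G'| .
\]
Since $\EE|\Gamma^{1/2}G'|^2\le\ell$, we have $|\Gamma^{1/2}G'|\le2\sqrt\ell$ with probability at least $3/4$. Independently,
\[
\PP(|g|\ge\sqrt\ell)\ge\sqrt{2/\pi}\,e^{-(\sqrt\ell+1)^2/2}\ge\tfrac34e^{-2\ell}\ge12\tau .
\]
When both events occur, $|\ip xv|>|v|$. This happens with probability at least $9\tau$. Averaging \eqref{eq:typ2} over $v$ shows that such points $x$ have mass at most $4/9$.
\end{proof}

\subsection{The Non-Private Estimator}

The estimator has three steps.
\begin{itemize}
\item[1.] Find $w\in\mathcal W$ with $\|\Sigma_w\|_{(\ell)}\le10$ by convex programming. By Lemma \ref{lem:weights} this takes polynomial time on typical samples. If it fails, return $0$.
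\item[2.] Let $\Pi$ be the projection onto the top $\min\{\ell,d\}$ eigenvectors of $\Sigma_w$. Let $\nu$ be the probability measure proportional to $w\,\mathbf 1\{|\Pi x|\le7\}\,\mu$.
\item[3.] Return the point of the unit ball nearest to $\bar x=\int x\,d\nu$.
\end{itemize}

\begin{lemma}\label{lem:acc}
On a typical sample, the output is within $C\big(\tau\kappa+\sqrt{\tau/\ell}\big)$ of $F$.
\end{lemma}

\begin{proof}
Since $\int w|\Pi x|^2d\mu\le10$, Step 2 discards weight at most $10/49<1/4$. Hence $\nu\le4w\mu$. In particular $\nu(H^c)\le64\tau\le1/2$, where $H$ is the set from Lemma \ref{lem:nik}. Let $x^*$ be the mean of $\nu$ conditioned on $H$. This conditional measure is at most $8\mu$, so Lemma \ref{lem:nik} gives
\[
\ip{x^*}\theta\le Q(\theta)+680\tau\qquad\text{for all }\theta\in\Sph .
\]
In particular $|x^*|\le2$. Let $B(x_0,1/\kappa)\subset F$ and $\lambda=680\tau/(680\tau+1/\kappa)$. Then $(1-\lambda)x^*+\lambda x_0$ satisfies every constraint of $F$. Therefore $\dist(x^*,F)\le3\lambda\le2040\,\tau\kappa$.

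Next, write
\[
\bar x-x^*=\int_{H^c}(\Pi x-x^*)\,d\nu+\int_{H^c}(I-\Pi)x\,d\nu .
\]
The first integral has norm at most $(7+2)\cdot64\tau$. The eigenvalues of $\Sigma_w$ beyond the $\ell$th are at most $10/\ell$, so $\int\ip{(I-\Pi)x}\theta^2d\nu\le40/\ell$ for all $\theta\in\Sph$. By Cauchy--Schwarz, the second integral has norm at most $\sqrt{64\tau\cdot40/\ell}$. Finally, projecting onto the unit ball, which contains $F$, does not increase the distance to $F$.
\end{proof}

\subsection{Making the Estimator Private}

Split the data into $M=\lceil3d/(\eps\tau)\rceil$ blocks of size $m$. Run the estimator on each block, average the results, and add independent Laplace noise of scale $2\sqrt d/(\eps M)$ to each coordinate. On every input each block returns a point of the unit ball. The average thus has $\ell_1$-sensitivity at most $2\sqrt d/M$, and the algorithm is $\eps$-DP \cite{DMNS06}.

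The noise has expected norm at most $3d/(\eps M)\le\tau$. A block is atypical with probability at most $\tau$, and its output is always within distance $2$ of $F$. Since $\dist(\cdot,F)$ is convex, Lemma \ref{lem:acc} bounds the expected distance of the final output from $F$ by $C\alpha^*(\tau,\kappa)$. Markov's inequality gives success probability $0.9$, and the sample size $mM$ is as claimed. \qed

\section{Round Floating Bodies: Proof of Theorem \ref{thm:ngca}}

We hide a direction in which almost all of the mass lies slightly above zero, balanced by a light and distant component. Similar marginals are standard in lower bounds for robust mean estimation. We add a third component to make the body round, and we resample from a fixed dataset so that extra samples are of no use. Throughout, $\delta=\tau/5$ is sufficiently small and $\Lambda=\sqrt{\log(1/\delta)}$.

\subsection{The Hidden Marginal}

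Let $\xi=\xi_0+\delta g$, where
\[
\PP(\xi_0=-h)=\delta/2,\qquad\PP(\xi_0=\Lambda)=3\delta,\qquad\PP(\xi_0=\beta)=1-3.5\delta .
\]
For $h\in[\delta^{-1/2},2\delta^{-1/2}]$, define $\beta$ by $\EE\xi=0$. Then $\sqrt\delta/3\le\beta\le2\sqrt\delta$. As $h$ runs over this interval, $\EE\xi^2$ moves continuously from near $1/2$ to near $2$. Fix $h$ with $\EE\xi^2=1$. Note that $\EE\xi^3<0$, since the term $-\delta h^3/2$ dominates.

Let $Y_0$ be a sample of $P^\xi_u$ plus $\delta G$. For $\theta\in\Sph$ write $\theta=\theta_1u+\theta'$ with $\theta'\perp u$. Then $\ip{Y_0}\theta$ equals $\theta_1\xi_0$ plus an independent, non-degenerate, centered Gaussian. The variance of this Gaussian lies between $|\theta'|^2$ and $2$, and equals $2\delta^2$ when $\theta=\pm u$. For small $\delta$ it follows that
\begin{align}
\PP(\ip{Y_0}\theta>3\Lambda)&\le\delta/2+\PP(g>\sqrt2\Lambda)\le0.6\delta,\label{eq:n1}\\
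\PP(\ip{Y_0}{-u}>-\beta/2)&\le\delta/2+\PP(\sqrt2\,\delta g>\beta/2)\le0.6\delta,\label{eq:n2}\\
\PP(\ip{Y_0}\theta>\Lambda\theta_1)&\ge3\delta/2,\label{eq:n3}\\
\PP(\ip{Y_0}\theta>\beta\theta_1+\Lambda|\theta'|)&\ge(1-3.5\delta)\,\PP(g>\Lambda)\ge3\delta/2.\label{eq:n4}
\end{align}

\subsection{An Admissible Distribution from Linearly Many Samples}

Draw $Cd/\delta^2$ samples from $P_u^\xi$. With probability at least $0.99$ they have norm $\mathrm{poly}(d)$ and, by Proposition \ref{prop:vc}, give every halfspace its true probability up to $\delta/10$. Assume this event. The approximation persists when both measures are convolved with $\Gs(0,\delta^2I)$.

Let $\Core$ be the law of $(Z+\delta G)/(3\Lambda)$, where $Z$ is a uniformly chosen sample point. Let $\D$ be obtained from $\Core$ by Lemma \ref{lem:wide}. We can generate as many independent samples of $\D$ as we wish. By Lemma \ref{lem:wide}, inequalities \eqref{eq:n1} and \eqref{eq:n2} give
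\begin{equation}\label{eq:side}
Q(\theta)\le1\ \text{ for all }\theta\in\Sph,\qquad F\subset\{x:\ \ip xu\ge\beta/(6\Lambda)\}.
\end{equation}
In the same way, \eqref{eq:n3} and \eqref{eq:n4} give
\[
3\Lambda\big(Q(\theta)-\theta_1/6\big)\ \ge\ \Lambda\max\{\theta_1/2,\ |\theta'|-\theta_1/2\}-\beta .
\]
The maximum is at least $|\theta_1|/2$ and at least $|\theta'|/2$, hence at least $1/(2\sqrt2)$. The right side is thus at least $\Lambda/3$, which means that $B(u/6,1/9)\subset F$. Together with the density bound of Lemma \ref{lem:wide}, this shows that $\D\in A_q(9)$.

\subsection{The Test}

Suppose that a polynomial-time algorithm has interior error
\[
\alpha\le\frac{\sqrt\delta}{36\Lambda}=\Theta\Big(\sqrt{\tau/\log(1/\tau)}\Big)
\]
on $A_q(9)$. Note that $\alpha\le\beta/(12\Lambda)$. Given samples from either $\Gs(0,I)$ or $P_u^\xi$, build $\D$ as above and run the algorithm on it, stopping at its time bound. Let $\hat\theta$ be the direction of its output $\hat x$, chosen arbitrarily if there is none. Using $d$ fresh samples, compute the empirical third moment in direction $\hat\theta$.

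Under $\Gs(0,I)$ this statistic tends to $0$ in probability as $d\to\infty$. Under $P_u^\xi$, with probability at least $0.89$ we have $|\hat x|\le2$ and, by \eqref{eq:side}, $\ip{\hat x}u\ge\beta/(12\Lambda)$. Then $\ip{\hat\theta}u\ge\beta/(24\Lambda)$, and the statistic concentrates around
\[
\ip{\hat\theta}u^3\,\EE\xi^3\ \le\ \big(\beta/(24\Lambda)\big)^3\,\EE\xi^3\ <\ 0 .
\]
The last bound does not depend on $d$. Thresholding at half of it gives a polynomial-time test with $O(d)$ samples and error probabilities at most $0.11+o(1)$. This contradicts Hypothesis \ref{hyp:ngca}. \qed

\end{document}
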